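# LIMITS OF THE RELATION BETWEEN GALERKIN AND NORM-MINIMIZING METHODS: THE IDEAL ARNOLDI AND GMRES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed initial residual, an identity of Cullum and Greenbaum ties the Arnoldi (FOM) residual norms to those of GMRES. We determine what remains of this identity for the ideal problems, in which $\|p(A)r_0\|$ is replaced by the spectral norm $\|p(A)\|$. For nonsingular $A$, and $k$ below the degree of its minimal polynomial, let $g_k$ be the ideal GMRES value. Let $a_k$ be the norm of the ideal Arnoldi polynomial scaled to equal one at the origin. Then

$$\max\{1/a_k,\ 1/g_{k-1}\}\le 1/g_k\le 1/a_k+2/g_{k-1}.$$

All finite sequences obeying these inequalities can be approximated by those of a real matrix, after a scaling and a shift of the step number. The convergence factor $1/2$ is a threshold. If ideal GMRES converges with a smaller factor, some Galerkin step is nearly optimal. For every factor in $(1/2,1)$ there are matrices, with condition numbers bounded in terms of that factor, for which the Galerkin polynomial fails to exist at every one of arbitrarily many steps. For condition number $\kappa$, the best of $a_0,\dots,a_k$ exceeds $g_k$ by at most a factor $(k+1)\min\{2,\kappa\}^k$. The base 2 is sharp when $\kappa$ is unrestricted, and exponential growth occurs for every $\kappa>1$. For real symmetric matrices the factor is at most $2\kappa^2$.

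**Key words.** ideal GMRES, ideal Arnoldi, Chebyshev polynomials of a matrix, peaks and plateaus

**AMS subject classifications.** 65F10, 65F15, 41A50

## 1. Introduction.

The Arnoldi (FOM) and GMRES algorithms for a nonsingular linear system

$$Ax=b \tag{1}$$

both produce residuals of the form $p(A)r_0$, where $p(0)=1$ and $p$ has degree at most $k$. GMRES minimizes $\|p(A)r_0\|$ over all such polynomials. The Arnoldi algorithm minimizes the same norm over monic polynomials of degree $k$ and divides the minimizer by its value at the origin. Brown [1] showed that this value vanishes exactly when GMRES stagnates. Cullum and Greenbaum [3] gave the quantitative relation, which can be written as

$$\frac1{\|r_k^G\|^2}=\frac1{\|r_k^A\|^2}+\frac1{\|r_{k-1}^G\|^2}. \tag{2}$$

It matches the peaks of one convergence curve with the plateaus of the other. Chen and Meurant [2] deduced the sharp bound

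$$\min_{0\le j\le k}\|r_j^A\|\le\sqrt{k+1}\,\|r_k^G\|. \tag{3}$$

In this sense the Galerkin and norm-minimizing methods succeed or fail together.

To separate the influence of $A$ from that of $r_0$, Greenbaum and Trefethen [10] introduced the *ideal Arnoldi* and *ideal GMRES* problems

$$t_k=\min_{p\text{ monic},\ \deg p=k}\|p(A)\|,\qquad g_k=\min_{p(0)=1,\ \deg p\le k}\|p(A)\|. \tag{4}$$

Throughout, matrices are real, polynomials may be complex, and $\|\cdot\|$ is the Euclidean or spectral norm. We always take $k$ smaller than the degree of the minimal polynomial of $A$. The minimizers in (4) are then unique [10], and we denote them by $P_k$ and $R_k$. The polynomial $P_k$ is also called the Chebyshev polynomial of $A$ [5, 13]. The ideal counterpart of the Galerkin residual polynomial is $P_k/P_k(0)$, with norm

$$a_k=t_k/|P_k(0)|.$$

We set $a_k=\infty$ if $P_k(0)=0$. Note that $a_0=g_0=1$. The counterpart of the ratio bounded in (3) is

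$$\Gamma_k=\min_{0\le j\le k}a_j\big/g_k .$$

In this paper we ask how far (2) and (3) extend to these quantities. With the Frobenius norm in (4) they would hold unchanged, because that norm comes from an inner product. With the spectral norm the identity fails. For $A=\operatorname{diag}(-1,2,6)$, for example, one finds $P_2=z^2-5z$, $g_1=1$, and $g_2=7/8$. One might still expect (3) to survive with a modest factor, at least for well-conditioned matrices. We show that it does not, and we find the relation that takes the place of (2).

Fischer and Freund [6] showed that a scaled Chebyshev polynomial need not be the optimal residual polynomial on an ellipse, although there it has the optimal convergence rate. Our examples are closer in spirit to the prescribed GMRES curves of Greenbaum, Pták, and Strakoš [9] and the prescribed Ritz values of Duintjer Tebbens and Meurant [4]. Those constructions concern a single starting vector and must respect (2). We know of no earlier example in which ideal GMRES converges geometrically while every ideal Arnoldi polynomial vanishes at the origin.

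In §2 we prove the relations that hold for all nonsingular matrices, and in §3 we treat real symmetric matrices. In §4 we construct matrices with prescribed ideal Arnoldi polynomials. This construction is used in §5 to show that the first relation of §2 cannot be improved and that the convergence factor $1/2$ is a threshold. In §6 we obtain exponential growth of $\Gamma_k$ for nearly orthogonal and nearly normal matrices.

## 2. Relation between the ideal Arnoldi and ideal GMRES problems.

The first theorem rests on the familiar fact that a best approximation to a vector has at most twice the norm of that vector.

**THEOREM 1.** *For $k\ge1$,*

$$\max\Big\{\frac1{a_k},\frac1{g_{k-1}}\Big\}\le\frac1{g_k}\le\frac1{a_k}+\frac2{g_{k-1}}. \tag{5}$$

*Proof.* The left inequality follows from the definition of $g_k$. Write $R_k=cP_k+q$ with $\deg q<k$. The definition of $t_k$ gives $|c|t_k\le g_k$, so $|q(0)|g_{k-1}\le\|q(A)\|\le2g_k$. Therefore

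$$1=R_k(0)\le|c|\,|P_k(0)|+|q(0)|\le g_k/a_k+2g_k/g_{k-1}.\qquad\square$$

**COROLLARY 1.** *If $g_k\le\rho^{k-l}g_l$, where $l<k$ and $0<\rho<1/2$, then for some $j$ with $l<j\le k$,*

$$a_j\le\frac{g_j}{1-2\rho}\le\frac{\rho^{j-l}g_l}{1-2\rho}.$$

*Proof.* Some $j$ in this range satisfies $g_j\le\rho g_{j-1}$. Take the last one. Then $\rho^{k-j}g_j\le g_k\le\rho^{k-l}g_l$, and (5) gives $g_j/a_j\ge1-2\rho$. □

Thus rapid convergence still passes to the Galerkin polynomials. For well-conditioned matrices there is a second relation. Let $\sigma$ be the smallest singular value of $A$, and let $\kappa=\kappa(A)=\|A\|/\sigma$.

**LEMMA 1.** *The values in* (4) *satisfy $\sigma^kg_k\le t_k\le\|A\|^kg_k$.*

*Proof.* Scale so that $\|A\|=1$. We use a special case of von Neumann's inequality [11]: if $\|T\|\le1$ and $|\beta|<1$, then

$$\|(T-\bar\beta I)(I-\beta T)^{-1}\|\le1. \tag{6}$$

Write $R_k$ as a product of $k$ factors $1-\beta z$, allowing $\beta=0$. If $|\beta|\ge1$, replace the factor by $z-1/\beta$. Otherwise replace it by $z-\bar\beta$. By (6) with $T=A$, no replacement increases the norm of the product at $A$. The result is monic, so $t_k\le g_k$.

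Next write $P_k$ as a product of factors $z-\zeta$. If $|\zeta|\ge\sigma$, multiply the factor by $-\sigma/\zeta$. Otherwise replace it by $\sigma-\bar\zeta z/\sigma$. By (6) with $T=\sigma A^{-1}$ and $\beta=\zeta/\sigma$, the norm again does not increase. The result has the value $\sigma^k$ at the origin, so $\sigma^kg_k\le t_k$. □

**THEOREM 2.** *For every nonsingular $A$,*

$$\frac1{g_k}\le\min\{2,\kappa\}^k\sum_{j=0}^k\frac1{a_j}. \tag{7}$$

*Hence $\Gamma_k\le(k+1)\min\{2,\kappa\}^k$. In addition, $\Gamma_k\le2^{k+1}$.*

*Proof.* Repeated use of (5) gives $1/g_k\le\sum_{j\le k}2^{k-j}/a_j$, which proves the bounds with base 2.

The polynomial $(P_j-P_j(0)R_{j-1})/z$ is monic of degree $j-1$, so

$$\sigma t_{j-1}\le t_j+|P_j(0)|\,g_{j-1}.$$

Multiply by $\sigma^{j-1}/(t_jt_{j-1})$ and apply the left inequality of Lemma 1. This gives

$$\frac{\sigma^j}{t_j}\le\frac{\sigma^{j-1}}{t_{j-1}}+\frac1{a_j}.$$

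Thus $\sigma^k/t_k\le\sum_{j\le k}1/a_j$, and the right inequality of Lemma 1 completes the proof. □

Note that for orthogonal matrices, (3) survives with $k+1$ in place of $\sqrt{k+1}$.

## 3. Real symmetric matrices.

For symmetric indefinite systems, Greenbaum, Druskin, and Knizhnerman [8] showed that two consecutive Lanczos matrices cannot both be nearly singular. The following theorem is an analogue for the ideal problems. Its proof is an interlacing argument of the kind used in [12].

**THEOREM 3.** *If $A$ is real symmetric and nonsingular, then for $k\ge1$,*

$$\frac1{g_k}\le\kappa^2\Big(\frac1{a_k}+\frac1{a_{k-1}}\Big). \tag{8}$$

*In particular, $\Gamma_k\le2\kappa^2$.*

*Proof.* Scale so that $\|A\|=1$, and put $u_j=P_j/t_j$. By the alternation theorem there are eigenvalues $x_0<\dots<x_k$ and $y_1<\dots<y_k$ with

$$u_k(x_i)=(-1)^{k-i},\qquad u_{k-1}(y_i)=(-1)^{k-i}.$$

Let $\omega(z)=\prod_i(z-x_i)$. The leading coefficient in the Lagrange formula for $u_k$ is $1/t_k=\sum_i1/|\omega'(x_i)|$. The Lagrange formula for $R_k(0)$ therefore gives

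$$\frac1{g_k}\le\sum_i\frac{|\omega(0)|}{|x_i|\,|\omega'(x_i)|}\le\frac{|\omega(0)|}{\sigma t_k}. \tag{9}$$

The polynomial $u_k$ has one zero in each interval $(x_{i-1},x_i)$. If all $x_i$ have the same sign, this implies $|u_k(0)|\ge|\omega(0)|/t_k$, and (8) follows.

Suppose instead that $x_{r-1}<0<x_r$. If $0<c<1$, then $u_k\pm cu_{k-1}$ has the sign of $u_k$ at every $x_i$, so its $i$th zero lies in $(x_{i-1},x_i)$. If $c>1$, the signs at the $y_i$ and at $\pm\infty$ show that the $i$th zero of $u_k+cu_{k-1}$ is less than $y_i$, while that of $u_k-cu_{k-1}$ is greater than $y_i$. Letting $c\to1$, we find that the ordered zeros $w_i^\pm$ of $u_k\pm u_{k-1}$ satisfy

$$x_{i-1}\le w_i^+\le y_i\le w_i^-\le x_i .$$

Since $|y_r|\ge\sigma$, one choice of sign gives $|w_r^\pm|\ge\sigma$. For either sign, $|w_i^\pm|\ge|x_i|$ when $i<r$, and $|w_i^\pm|\ge x_{i-1}$ when $i>r$. With that choice,

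$$\frac1{a_k}+\frac1{a_{k-1}}\ge|u_k(0)\pm u_{k-1}(0)|\ge\frac{\sigma}{t_k}\prod_{i=1}^{k-1}|x_i|\ge\frac{\sigma|\omega(0)|}{t_k}.$$

Together with (9), this proves (8). □

## 4. Matrices with prescribed ideal Arnoldi polynomials.

Our examples are block diagonal, with one block for each degree to be controlled. All blocks are similar to one matrix $Z$. In the block for degree $n$, a diagonal scaling magnifies a single entry of $q(Z)$, written in a suitable basis. When $\deg q\le n$, that entry depends only on the coefficient of degree $n$. The first lemma supplies the basis.

**LEMMA 2.** *There are functions $\mu_1(M)\le3M^2$ and $\mu_2(M)\le5M^3$ of $M\ge1$, both tending to $1$ as $M\to1$, with the following property. Let $x,y$ be real vectors and $U$ a real matrix, all of norm at most $M$, such that*

$$y^Tx=0,\qquad y^TUx=1,\qquad y^TU^2x=0.$$

*Then there is a real nonsingular $V$ whose first two columns are $x$ and $Ux$, whose inverse has first two rows $y^TU$ and $y^T$, and for which $\|V\|\le\mu_1(M)$ and $\|V^{-1}\|\le\mu_2(M)$.*

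*Proof.* The hypotheses imply that $y$ and $U^Ty$ are independent. Let the columns of $W$ be an orthonormal basis for their orthogonal complement. Multiplication verifies that

$$V=(x,\ Ux,\ W),\qquad V^{-1}=\begin{pmatrix}y^TU\\ y^T\\ W^T(I-xy^TU-Uxy^T)\end{pmatrix}.$$

This gives the bounds $3M^2$ and $5M^3$.

Both $\|Ux-y\|^2$ and $\|U^Ty-x\|^2$ are at most $M^4+M^2-2$. The off-diagonal blocks of $V^TV$ are $x^T(Ux-y)$, $W^T(x-U^Ty)$, $W^T(Ux-y)$, and their transposes. Also, $\|x\|$ and $\|Ux\|$ lie in $[M^{-2},M^2]$. Hence $\|V^TV-I\|\to0$ as $M\to1$, uniformly in the data and the dimension. □

We write $\mu=\mu_1(M)\mu_2(M)$.

**LEMMA 3.** *Let $Z$ be a real matrix and $J$ a finite set of positive integers. Let $x$ be a real vector such that $q(Z)x\ne0$ for every nonzero $q$ of degree at most $\max J$. For $n\in J$, let $u_n$ be a real polynomial of degree $n$, let $y_n$ be a real vector, and put $\ell_n(q)=y_n^Tq(Z)x$. Suppose that $0\le\theta<1$ and that, for all $n\in J$,*

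(i) *$\ell_n(q)=0$ whenever $\deg q<n$, $\ \ell_n(u_n)=1$, and $\ell_n(u_n^2)=0$;*

(ii) *$|\ell_n(u_j)|\le\theta$ for all $j\in J$ with $j\ne n$;*

(iii) *$\|x\|$, $\|y_n\|$, and $\|u_n(Z)\|$ are at most $M$.*

*Let $s>1$ satisfy*

$$(2s-1)(\mu M-1)\le(1-\theta)(s-1)^2. \tag{10}$$

*Then there is a real matrix $B=X\operatorname{diag}(Z,\dots,Z)X^{-1}$, with $|J|$ blocks and $\kappa(X)\le\mu s^2$, such that for every polynomial $q$,*

$$s^2\max_n|\ell_n(q)|\le\|q(B)\|\le(s-1)^2\max_n|\ell_n(q)|+(2s-1)\mu\|q(Z)\|. \tag{11}$$

*Moreover, for each $n\in J$, we have $\|u_n(B)\|=s^2$, and $u_n$ is a multiple of the $n$th ideal Arnoldi polynomial of $B$.*

*Proof.* Let $V_n$ be given by Lemma 2 for $x$, $y_n$, and $U=u_n(Z)$. Put

$$D=\operatorname{diag}(1/s,s,1,\dots,1),\qquad B_n=DV_n^{-1}ZV_nD^{-1}.$$

Let $B$ and $X$ be the direct sums of the $B_n$ and of the $DV_n^{-1}$, respectively. Then $\kappa(X)\le\mu s^2$.

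With $D_i=I+(s-1)e_ie_i^T$, any matrix $F$ satisfies $DFD^{-1}=D_1^{-1}(D_2FD_1)D_2^{-1}$. The outer factors have norm at most one. Expanding the middle factor gives

$$\|DFD^{-1}\|\le(2s-1)\|F\|+(s-1)^2|F_{21}|. \tag{12}$$

Take $F=V_n^{-1}q(Z)V_n$. Then $F_{21}=\ell_n(q)$ and $\|F\|\le\mu\|q(Z)\|$. The $(2,1)$ entry of $q(B_n)=DFD^{-1}$ is $s^2\ell_n(q)$. This proves (11).

For $j\ne n$, (12) and (10) give

$$\|u_j(B_n)\|\le(2s-1)\mu M+(s-1)^2\theta\le s^2 .$$

For $q=u_n$, the first column of $F$ is $e_2$ and its second row is $e_1^T$. Thus $F=e_2e_1^T+F'$, where $F'=(I-e_2e_2^T)F$ has zero first column and zero second row. It follows that

$$\|u_n(B_n)\|=\max\{s^2,\ \|DF'D^{-1}\|\}.$$

By (12) and (10), the second quantity is at most $(2s-1)\mu M\le s^2$. Hence $\|u_n(B)\|=s^2$.

Finally, let $q\neq u_n$ have the same degree and leading coefficient as $u_n$. The vector $(q-u_n)(B_n)e_1$ is nonzero, and by (i) it is orthogonal to $u_n(B_n)e_1=s^2e_2$. Therefore $\|q(B)\|>s^2$. □

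Note that the last step also identifies $u_n$, up to scaling, as the ordinary Arnoldi polynomial for a starting vector at which the ideal value is attained. This vector changes with $n$, which is why (2) does not apply.

## 5. Sharpness of the relation.

We first show that (5) accounts for all restrictions on the shape of a finite segment of the two curves, if the segment may begin at a later step.

**THEOREM 4.** *Let $K\ge1$ and $m=K+1$. Let $G_0=1$, and suppose that the nonnegative numbers $G_j,\phi_j$ satisfy*

$$\max\{\phi_j,G_{j-1}\}\le G_j\le\phi_j+2G_{j-1},\qquad1\le j\le K.$$

*For every $\epsilon>0$ there is a real nonsingular matrix for which*

$$\Big|\frac{g_m}{g_{m+j}}-G_j\Big|<\epsilon,\qquad\Big|\frac{g_m}{a_{m+j}}-\phi_j\Big|<\epsilon,\qquad1\le j\le K.$$

*Proof.* We can write $\phi_j=G_j-G_{j-1}+\beta_jG_{j-1}$ with $|\beta_j|\le1$. Shrinking the $\beta_j$ slightly changes the $\phi_j$ slightly and keeps them nonnegative. We may therefore assume that $\theta=\max|\beta_j|<1$.

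Put $v_0=1$ and $v_j=z^j+G_j-G_{j-1}$ for $1\le j\le K$. Then $v_j(0)\ge0$ and $\sum_{i\le j}v_i(0)=G_j$. For $0<\delta\le1$, let $w=(1-z^m)/\delta$.

Let $Z$ represent multiplication by $z$ on the real polynomials modulo $w^2$, with the $2m$ polynomials $z^i$ and $wv_i$, $0\le i<m$, taken as an orthonormal basis. The matrix $Z$ is nonsingular because $w(0)\ne0$. Since $z^m=1-\delta w$, its entries are bounded uniformly in $\delta$. The matrix $w(Z)$ does not depend on $\delta$.

Apply Lemma 3 with $J=\{m,\dots,m+K\}$ and

$$x=1,\qquad y_{m+j}=wv_j,\qquad u_m=w,\qquad u_{m+j}=w\Big(v_j+\beta_j\sum_{i<j}v_i\Big)\quad(j\ge1).$$

Conditions (i) and (ii) hold because $\ell_{m+j}$ is the coefficient of $wv_j$ and $w(Z)^2=0$. Condition (iii) holds with $M$ independent of $\delta$. Take $s$ large and $A=B$. Since $u_{m+j}(0)=\phi_j/\delta$,

$$\delta s^2/a_{m+j}=\phi_j,\qquad1\le j\le K. \tag{13}$$

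Now let $0\le j\le K$. A polynomial of degree at most $m+j$ has the form $q=q_0+\sum_{i\le j}\ell_{m+i}(q)\,wv_i$ with $\deg q_0<m$. Here $|q_0(0)|\le\|q(Z)\|\le\mu s^2\|q(A)\|$. The left inequality of (11) then gives

$$\delta s^2/g_{m+j}\le G_j+\delta\mu s^4 .$$

The right inequality of (11), applied to $q=w\sum_{i\le j}v_i$, gives

$$\delta s^2/g_{m+j}\ge G_j\,\frac{s^2}{(s-1)^2+O(s)},$$

uniformly in $\delta$. Set $\delta=s^{-5}$ and let $s\to\infty$. Then $\delta s^2/g_{m+j}\to G_j$. In view of (13) and $G_0=1$, the theorem follows. □

Theorem 4 gives no bound on the condition number. In the next theorem, which is our main result, the curves begin at the first step and the constants are independent of the number of steps.

**THEOREM 5.** *For each $\rho\in(1/2,1)$ there is a constant $C=C(\rho)$ with the following property. Let $K\ge1$, and choose any values $\alpha_k\in[C\rho^k,\infty]$, $1\le k\le K$. Then there is a real matrix*

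$$A=X(I-\rho Q)X^{-1},\qquad Q\text{ orthogonal},\qquad\kappa(X)\le C,$$

*of order $K(2K+1)$, such that*

$$a_k=\alpha_k\quad\text{and}\quad\sqrt{1-\rho^2}\,\rho^k\le g_k\le C\rho^k,\qquad1\le k\le K. \tag{14}$$

*Its condition number is at most $C^2(1+\rho)/(1-\rho)$. One can take $C\le(2/(2\rho-1))^{c_0}$, where $c_0$ is an absolute constant.*

*Proof.* Let $\eta=2\rho-1$, and let $m$ be the least integer with $\rho^m\le\eta$. Put $\theta=1/(1+\eta)>1/2$. Then

$$h\equiv\sum_{i=1}^m\rho^i=\frac{1+\eta}{1-\eta}\,(1-\rho^m)\ge\frac1\theta .$$

We use the variable $w=(1-z)/\rho$, in which the origin becomes $w=1/\rho$. Write $[q]_i$ for the coefficient of $w^i$ in $q$. Let $Z$ be the cyclic shift of order $2K+1$, and let $x=e_1$. Then $q(Z)x$ is the coefficient vector of $q$ whenever $\deg q\le2K$.

For parameters $\xi_n\in[0,1]$, $1\le n\le K$, define

$$p_n(w)=\begin{cases}w^n-(1-\xi_n)\rho^{-1}w^{n-1},&n\le2m,\\[2pt] w^n-(1-\xi_n)h^{-1}(w^{n-1}+\dots+w^{n-m}),&n>2m.\end{cases} \tag{15}$$

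In both cases $p_n(1/\rho)=\xi_n\rho^{-n}$, and all coefficients have modulus at most 2. The number $b_n=[p_n^2]_n$ satisfies $|b_n|\le4$ for $n=1,2$ and vanishes for $n\ge3$. Put

$$\tau_n=20^{-\max\{0,\,2m+1-n\}},\qquad u_n=p_n/\tau_n,\qquad y_n=\tau_n(e_{n+1}-b_ne_{2n+1}).$$

Thus $\ell_n(q)=\tau_n([q]_n-b_n[q]_{2n})$ for $\deg q\le2K$.

We check the hypotheses of Lemma 3 with $J=\{1,\dots,K\}$. Condition (i) follows from the choice of $b_n$. It also gives (ii) for $j<n$. For $j>n$,

$$|\ell_n(u_j)|\le\begin{cases}10\,\tau_n/\tau_j\le1/2,&n\le2m,\\ 1/h,&n>2m,\end{cases}$$

and both bounds are at most $\theta$. Condition (iii) holds with $M=3\cdot20^{2m}$. Inequality (10) holds with $s=1+3\mu M/(1-\theta)$, since $2s-1\le3(s-1)$.

Put $C=\mu s^2$. Neither $s$ nor $C$ depends on $K$ or on the $\xi_n$. We have $m=O(\log(2/\eta))$, because $m\le3$ when $\rho\ge2/3$. Also $\mu\le15M^5$ and $1-\theta\ge\eta/2$. This gives the stated bound on $C$.

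Let $A=I-\rho B$, with $B$ from Lemma 3. An affine change of variable preserves ideal Arnoldi polynomials up to scaling. Hence

$$a_n=\frac{s^2}{|u_n(1/\rho)|}=\frac{s^2\tau_n\rho^n}{\xi_n}.$$

The choice $\xi_n=s^2\tau_n\rho^n/\alpha_n$ lies in $[0,1]$ and gives $a_n=\alpha_n$.

The polynomial $(1-z)^k$ shows that $g_k\le\rho^k\|B^k\|\le C\rho^k$. For the lower bound, let $\deg q\le k$ and $q(1/\rho)=1$. The spectral radius of $q(B)$ equals $\|q(Z)\|$, so the Cauchy–Schwarz inequality gives

$$\|q(B)\|\ge\|q(Z)x\|\ge\Big(\sum_{i=0}^k\rho^{-2i}\Big)^{-1/2}\ge\sqrt{1-\rho^2}\,\rho^k .$$

The bound on $\kappa(A)$ follows from the form of $A$. □

Theorem 5 places no restriction on the Galerkin curve except that it lie a constant factor above the ideal GMRES curve. It may converge at a slower rate, remain constant, or diverge. If every $\alpha_k=\infty$, the origin is a root of all of $P_1,\dots,P_K$. The theorem is false for $\rho<1/2$, since by (5) these roots force $g_K\ge2^{-K}$. Near the threshold, the coefficients in (15) approach the pattern $1,-1,\dots,-1$ of Wilkinson's example of growth in Gaussian elimination [14].

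Note that the constructions are independent of dimension. With $K=\infty$, $Z$ the bilateral shift, and $W$ an isometry in Lemma 2, the same proofs give one bounded invertible operator on Hilbert space for which (14) holds at every step.

**COROLLARY 2.** *For $k\ge2$, the supremum of $\Gamma_k$ over real nonsingular matrices of all orders satisfies*

$$\frac{2^k}{e\,(2k)^{c_0}}\le\sup_A\Gamma_k\le2^{k+1}.$$

*Proof.* The upper bound is in Theorem 2. For the lower bound, take $K=k$, $2\rho=1+1/k$, and every $\alpha_j=\infty$ in Theorem 5. Then $\Gamma_k=1/g_k$ and $g_k\le(2k)^{c_0}e\,2^{-k}$. □

## 6. Nearly orthogonal and nearly normal matrices.

By Theorem 2, $\Gamma_k\le k+1$ when $\kappa=1$. We now show that any larger condition number allows exponential growth. The exponent $k\log\kappa$ in (7) has the correct order as $\kappa\to1$.

**THEOREM 6.** *There are absolute constants $c_1,C_1>0$ such that, for every $\bar\kappa\in(1,2]$ and every $K\ge1$, some real matrix with condition number at most $\bar\kappa$ satisfies*

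$$a_k=\infty,\qquad g_k\le C_1\bar\kappa^{-c_1k},\qquad1\le k\le K.$$

*Proof.* Let $A$ be given by Theorem 5 with $\rho=2/3$ and every $\alpha_k=\infty$. Then $\kappa(A)\le\kappa_0\equiv5C(2/3)^2$. Put $d=\lceil\log\kappa_0/\log\bar\kappa\rceil$. Let $A=UH$ be the polar decomposition, and form the $d\times d$ block matrix

$$\hat A=\begin{pmatrix}0&&&UH^{1/d}\\ H^{1/d}&0&&\\ &\ddots&\ddots&\\ &&H^{1/d}&0\end{pmatrix}.$$

Its condition number is $\kappa(A)^{1/d}\le\bar\kappa$. The matrix $\hat A^d$ is block diagonal, with blocks $H^{i/d}AH^{-i/d}$, $0\le i<d$. In particular, $\hat A$ has more than $K$ distinct eigenvalues.

These blocks are generalized Aluthge transforms of $A$, and the next step is the known argument for such transforms; see [7]. For a polynomial $q$, the function $t\mapsto H^tq(A)H^{-t}$ is analytic and bounded on $0\le\operatorname{Re}t\le1$. Its norm is $\|q(A)\|$ on both boundary lines, because $HAH^{-1}=U^TAU$. The three lines theorem, together with the block $i=0$, gives

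$$\|q(\hat A^d)\|=\|q(A)\|. \tag{16}$$

Let $\zeta$ be a primitive $d$th root of unity. The unitary matrix $\operatorname{diag}(I,\zeta I,\dots,\zeta^{d-1}I)$ transforms $\hat A$ into $\zeta\hat A$. By uniqueness, the ideal Arnoldi polynomials of $\hat A$ satisfy $\hat P_k(\zeta z)=\zeta^k\hat P_k(z)$ for $k\le K$. If $d$ does not divide $k$, this forces $\hat P_k(0)=0$. If $k=dn>0$, then $\hat P_k$ is a polynomial in $z^d$. By (16) it equals $P_n(z^d)$, which also vanishes at the origin.

Finally, (16) gives

$$\hat g_k\le g_{\lfloor k/d\rfloor}\le C(2/3)\cdot(2/3)^{k/d-1}.$$

Since $d\le2\log\kappa_0/\log\bar\kappa$, we may take $c_1=\log(3/2)/(2\log\kappa_0)$. □

Exponential growth also occurs when the eigenvector matrix is arbitrarily well conditioned.

**THEOREM 7.** *For every $\epsilon>0$ there are $\rho\in(0,1)$ and $k_0$ with the following property. For every $K>k_0$, some real matrix $A=X(I-\rho Q)X^{-1}$, with $Q$ orthogonal and $\kappa(X)\le1+\epsilon$, satisfies*

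$$a_k=\infty\quad(k_0<k\le K),\qquad\sqrt{1-\rho^2}\,\rho^k\le g_k\le(1+\epsilon)\rho^k\quad(k\le K).$$

*In particular, $\Gamma_K\ge g_{k_0}/g_K$ grows exponentially with $K$.*

*Proof.* Let $\theta=1/2$, and fix $s>1$ with $s^2<1+\epsilon$. By Lemma 2, we can choose $M>1$ so close to one that (10) holds and $\mu s^2\le1+\epsilon$. Choose $\rho\in(0,1)$ with $1/\rho<M$ and $1/\rho-\rho<1/2$. On the unit circle, the function

$$\frac{w-1/\rho}{w-\rho}=1-(\rho^{-2}-1)\sum_{i\ge1}\rho^iw^{-i}$$

has modulus $1/\rho$, and the series converges uniformly. Put

$$\gamma_i=\frac{(\rho^{-2}-1)\rho^i}{1-\rho^{2m}},\qquad u_n(w)=w^n-\sum_{i=1}^m\gamma_iw^{n-i}\quad(n>2m).$$

For $m$ sufficiently large, $0<\gamma_i\le1/2$ and $|u_n|\le M$ on the unit circle. Since $\sum_{i=1}^m\gamma_i\rho^i=1$, we have $u_n(1/\rho)=0$.

Set $k_0=2m$ and $J=\{k_0+1,\dots,K\}$. Take $Z$ and $x$ as in Theorem 5, and let $y_n=e_{n+1}$. The lowest power in $u_n^2$ is $2n-2m>n$, so conditions (i)–(iii) of Lemma 3 hold. For $A=I-\rho B$, the lemma gives $a_n=\infty$ when $n\in J$. The bounds on $g_k$ follow as in Theorem 5. □

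## 7. Conclusions.

For the ideal Arnoldi and GMRES problems, the identity (2) is replaced by the inequalities (5), and these cannot be improved. Convergence of the norm-minimizing polynomials with a factor below $1/2$ forces a nearly optimal Galerkin step. Convergence with a factor between $1/2$ and $1$ does not even ensure that a Galerkin polynomial exists. Over all matrices, the factor $\sqrt{k+1}$ in (3) becomes $2^k$, up to a power of $k$.

Orthogonal matrices have $\Gamma_k\le k+1$, and real symmetric matrices have $\Gamma_k\le2\kappa^2$. Exponential growth returns for condition numbers arbitrarily close to one, and also for eigenvector condition numbers arbitrarily close to one. We have not determined whether it can occur for exactly normal matrices, where the question concerns Chebyshev polynomials of sets in the complex plane. The endpoint $\rho=1/2$ in Theorem 5 and the best constant $c_1$ in Theorem 6 also remain open.
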